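# Regret Without Lock-In: A Short Proof for RR-Decay in Nonstationary Top-k Linear Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aghamohseni, Moslemi and Ahmadi showed that their algorithm RR-decay has regret $\widetilde O(\mathrm{poly}(d,k)\sqrt T)$ in drifting top-$k$ linear bandits that satisfy a prefix-separation condition. Their proof constructs a confidence event valid for all sample sizes, deduces that the greedy set locks in, and bounds the tail of the time this takes.**

We prove the same theorem without these three steps. A three-line inequality bounds the mean waiting time for $n$ exploration samples in terms of itself. Markov's inequality at a single fixed round bounds the chance of a later mistake. The only other outside result needed is Hoeffding's lemma. The algorithm and model are unchanged, every explicit constant is matched or improved, and one failure term disappears.

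***Index Terms*—top-$k$ bandits, non-stationarity, decaying exploration, regret analysis**

## I. Introduction

A learner in a top-$k$ linear bandit picks $k$ of $d$ items in each round and sees a noisy version of their total loss. When the losses drift, the lead of the best subset may disappear for long stretches. Learning is still possible if that lead is positive on average over the rounds used for exploration.

Aghamohseni, Moslemi and Ahmadi [1] establish this for *RR-decay*, which explores uniformly with probability $\min\{1,c/\sqrt t\}$ and otherwise acts greedily. Their main result [1, Theorem 2] is

$$
\mathbb E[R_T]\le \Delta_{\max}\Big(1+2c\sqrt T+m_0+\big(\delta+\delta_{\rm sep}+e^{-n_0/4}\big)T\Big). \tag{1}
$$

Here $\Delta_{\max}$ bounds the regret of one round, $n_0$ is the sample threshold in (6) below, and $m_0=\lceil 2n_0+n_0^2/c^2\rceil$.

Since (1) concerns an expectation, it is enough to bound the probability of a mistake in each round separately. For the same reason, only the *mean* time needed to collect $n_0$ samples matters. That mean can be bounded directly, and the bound comes out as exactly $2n_0+n_0^2/c^2$.

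### A. Contributions

- **A self-bounding inequality for the waiting time.** Lemma 2 replaces the integral estimate, the Chernoff bound and the tail-to-mean conversion used for this purpose in [1].
- **No confidence event or lock-in theorem.** Lemma 1 is a one-sided estimate at a fixed round. It needs no union bound over sample sizes and no change of clock to the exploration times.
- **The full theorem.** We obtain (1) without the terms $1$ and $Te^{-n_0/4}$, together with its asymptotic consequences. No result of [1] is used as a black box.

## II. Related Work

The closest work is [1], which contains the only earlier proof of (1) known to us. The model, the algorithm, the pairwise statistic $Z$ and the symmetry identity (2) all come from there. We rederive what we use.

Bounding mistakes round by round is the classical approach to $\varepsilon$-greedy [2], where the number of exploration samples is controlled by a concentration inequality. Estimators built from a known sampling covariance are standard in combinatorial bandits [3] and in non-stationary best-arm identification [4].

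Our probabilistic tools are also classical. The exponential process in Lemma 1 comes from Hoeffding's method [5]. Garivier and Moulines [6, Appendix A] use such processes for a random number of samples, and Howard et al. [7] give a general account of tuning them to a linear boundary. Lemma 2 combines inverse-probability weighting [8] with the independence argument behind Wald's identity. Our contribution is the shorter route to (1) that these tools allow.

## III. Results Overview

Let $1\le k\le d-1$ and $\mathcal A=\{a\in\{0,1\}^d:\sum_i a_i=k\}$. In round $t$ the learner plays $a_t\in\mathcal A$ and observes $y_t=\langle\theta_t,a_t\rangle+\eta_t$. This section recalls the model of [1] and proves the one concentration estimate we need.

### A. Timing model and assumptions

Round $t$ is an exploration round when $I_t=1$. The coins $I_t$ are independent Bernoulli variables with means

$$
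\varepsilon_t=\min\{1,c/\sqrt t\},\qquad c>0.
$$

Put $N_t=\sum_{s\le t}I_s$. All quantities in this paper are indexed by the round.

Let $\mathcal F_t$ be the history through round $t$, and let $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(I_t)$. On an exploration round, $a_t$ is uniform on $\mathcal A$ given $\mathcal G_t$.

**Assumption 1** (Timing). The vector $\theta_t$ is $\mathcal F_{t-1}$-measurable, and the noise is drawn after the action.

**Assumption 2** (Bounded losses, centered noise). Almost surely, $\|\theta_t\|_\infty\le B_\theta$, $|\eta_t|\le B_\eta$ and $\mathbb E[\eta_t\mid\mathcal G_t,a_t]=0$.

Thus $|y_t|\le B_y:=kB_\theta+B_\eta$. We take $B_y>0$, since otherwise there is no regret.

**Assumption 3** (Stable optimum). There is a fixed $k$-set $S^\star$ whose indicator $a^\star$ minimizes $\langle\theta_t,\cdot\rangle$ over $\mathcal A$ in every round.

Call $(i,j)$ a *boundary pair* if $i\notin S^\star$ and $j\in S^\star$. There are $k(d-k)$ of them. For each one, set

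$$
D_t(i,j)=\sum_{s\le t}I_s(\theta_{s,i}-\theta_{s,j}).
$$

**Assumption 4** (Prefix separation). There are constants $\bar\gamma>0$, $C\ge0$, an integer $n_{\min}\ge1$ and an event $\mathcal E$ of probability at least $1-\delta_{\rm sep}$ on which

$$
D_t(i,j)\ge\bar\gamma N_t-C
$$

for all boundary pairs and all $t\le T$ with $N_t\ge n_{\min}$.

The regret is $R_T=\sum_{t\le T}\langle\theta_t,a_t-a^\star\rangle$. Let $\Delta_{\max}\in[0,2kB_\theta]$ be the supremum of $\langle\theta_t,a-a^\star\rangle$ over $t\le T$ and $a\in\mathcal A$.

*Remark 1.* We make two conventions of [1] explicit. The noise remains centered given the current coin, as the proof of [1, Lemma 4] requires. Also, $\Delta_{\max}$ is a constant in (1), so for random losses it is read as an essential supremum.

### B. Uniform exploration geometry

Let $G=\mathbb E[aa^\top]$ for $a$ uniform on $\mathcal A$. By symmetry, all off-diagonal entries of $G$ are equal. Each diagonal entry exceeds them by

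$$
\alpha:=\mathbb P(a_1=1,\ a_2=0)=\frac{k(d-k)}{d(d-1)}\ge\frac1d .
$$

So $G-\alpha I$ has identical entries, and

$$
(Gv)_i-(Gv)_j=\alpha(v_i-v_j)\qquad\text{for all }v\in\mathbb R^d. \tag{2}
$$

### C. Pairwise statistics at a fixed round

Define

$$
b_t=\sum_{s\le t}I_s\,a_s y_s,\qquad Z_t(i,j)=b_{t,i}-b_{t,j}.
$$

We use Hoeffding's lemma [5]: if $|X|\le B$, then $\mathbb E\,e^{\beta(\mathbb EX-X)}\le e^{\beta^2B^2/2}$ for every real $\beta$.

**Lemma 1** (A pair is rarely misordered). *For every boundary pair, every $0\le t\le T$ and every integer $n\ge n_{\min}$,*

$$
\mathbb P\big(Z_t(i,j)\le0,\ N_t\ge n,\ \mathcal E\big)\le p_n:=\exp\Big(-\frac{\alpha^2\bar\gamma\,(n\bar\gamma-2C)}{2B_y^2}\Big).
$$

*Proof.* Drop the pair from the notation. Put $\beta=\alpha\bar\gamma/B_y^2$ and

$$
M_t=\exp\Big(\beta(\alpha D_t-Z_t)-\tfrac12\beta^2B_y^2N_t\Big).
$$

If $I_s=0$, then $M_s=M_{s-1}$. If $I_s=1$, the increment of $Z$ is $(a_{s,i}-a_{s,j})y_s\in[-B_y,B_y]$. Its mean given $\mathcal G_s$ is $(G\theta_s)_i-(G\theta_s)_j$, which by (2) is the increment of $\alpha D$. Hoeffding's lemma, applied conditionally, therefore gives $\mathbb E[M_s\mid\mathcal G_s]\le M_{s-1}$. Hence $\mathbb E M_t\le M_0=1$.

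On the event in the statement,

$$
\log M_t\ge\beta\alpha(\bar\gamma N_t-C)-\tfrac12\beta\alpha\bar\gamma N_t\ge\tfrac12\beta\alpha(n\bar\gamma-2C)=\log(1/p_n).
$$

Markov's inequality completes the proof. □

## IV. Algorithm

RR-decay [1] has a ridge parameter $\lambda>0$. After round $t$, its estimate is

$$
\hat\theta_t=(\lambda I+N_tG)^{-1}b_t .
$$

Its greedy set $S_t$ indexes the $k$ smallest coordinates of $\hat\theta_t$. The rule for breaking ties plays no role below.

> **Algorithm 1** (RR-decay). For $t=1,\dots,T$:
> 1. Draw the coin $I_t$.
> 2. If $I_t=1$, play a uniform element of $\mathcal A$. Otherwise play the indicator of $S_{t-1}$.
> 3. Observe $y_t$ and form $N_t$, $b_t$, $\hat\theta_t$ and $S_t$.

Applying (2) to $b_t=(\lambda I+N_tG)\hat\theta_t$ gives

$$
Z_t(i,j)=(\lambda+\alpha N_t)(\hat\theta_{t,i}-\hat\theta_{t,j}).
$$

If $S_t\ne S^\star$, choose $i\in S_t\setminus S^\star$ and $j\in S^\star\setminus S_t$. Then $\hat\theta_{t,i}\le\hat\theta_{t,j}$, so

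$$
S_t\neq S^\star\quad\Longrightarrow\quad Z_t(i,j)\le0\ \text{ for some boundary pair.} \tag{3}
$$

## V. Regret Analysis

### A. How many rounds begin with fewer than n samples?

**Lemma 2** (Mean waiting time). *For every integer $n\ge1$,*

$$
\sum_{t=1}^T\mathbb P(N_{t-1}<n)\le 2n+\frac{n^2}{c^2}.
$$

*Proof.* The rounds $t\le T$ with $N_{t-1}<n$ form an initial segment $\{1,\dots,\tau\}$, and the left side is $\mathbb E\tau$. The event $\{t\le\tau\}$ depends only on the coins before round $t$. It is therefore independent of $I_t/\varepsilon_t$, which has mean one.

At most $n$ rounds of the segment explore, and each has $1/\varepsilon_t\le1+\sqrt\tau/c$. Using these facts and then $xy\le(x^2+y^2)/2$,

$$
\begin{aligned}
\mathbb E\tau&=\mathbb E\sum_{t\le\tau}\frac{I_t}{\varepsilon_t}\\
&\le n+\mathbb E\Big[\frac nc\sqrt\tau\Big]\\
&\le n+\frac{n^2}{2c^2}+\frac12\,\mathbb E\tau .
\end{aligned}
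$$

Since $\mathbb E\tau\le T$ is finite, we may rearrange. □

### B. Main regret bound

**Theorem 1.** *Under Assumptions 1–4, for every integer $n\ge n_{\min}$, RR-decay satisfies*

$$
\mathbb E[R_T]\le\Delta_{\max}\Big(2c\sqrt T+2n+\frac{n^2}{c^2}+\big(\delta_{\rm sep}+k(d-k)p_n\big)T\Big). \tag{4}
$$

*Proof.* If $a_t\ne a^\star$, then $I_t=1$ or $S_{t-1}\ne S^\star$. By (3) and Lemma 1 at round $t-1$,

$$
\mathbb P(a_t\ne a^\star)\le\varepsilon_t+\mathbb P(N_{t-1}<n)+\delta_{\rm sep}+k(d-k)p_n. \tag{5}
$$

Now $\mathbb E[R_T]\le\Delta_{\max}\sum_{t\le T}\mathbb P(a_t\ne a^\star)$. Sum (5) over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and Lemma 2. □

It remains to substitute the parameters of [1]. For $\delta\in(0,1)$, these are $L_T=\log(2d^2T/\delta)$ and

$$
n_0=\max\Big\{n_{\min},\ \Big\lceil\frac{4C}{\bar\gamma}+\frac{8B_y^2L_T}{\alpha^2\bar\gamma^2}\Big\rceil+1\Big\},\qquad m_0=\Big\lceil2n_0+\frac{n_0^2}{c^2}\Big\rceil. \tag{6}
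$$

**Corollary 1** (Theorem 2 of [1], sharpened). *Under Assumptions 1–4,*

$$
\mathbb E[R_T]\le\Delta_{\max}\big(2c\sqrt T+m_0+(\delta+\delta_{\rm sep})T\big), \tag{7}
$$

*and so (1) holds. Suppose further that $T\ge2$, $\delta=T^{-2}$ and $\delta_{\rm sep}\le T^{-2}$, with $B_\theta,B_\eta,\bar\gamma,C,n_{\min},c$ fixed. Then $L_T=O(\log(dT))$, the failure term of (1) is $o(1)\,T\Delta_{\max}$ as $T\to\infty$, and*

$$
\mathbb E[R_T]=O\big(k\sqrt T+d^4k^5\log^2(dT)\big)=\widetilde O\big(\mathrm{poly}(d,k)\sqrt T\big).
$$

*Proof.* By (6), $n_0\bar\gamma-2C\ge8B_y^2L_T/(\alpha^2\bar\gamma)$. Hence $k(d-k)p_{n_0}\le d^2e^{-4L_T}\le\delta$, and (4) with $n=n_0$ gives (7).

For $\delta=T^{-2}$ we have $L_T=\log(2d^2T^3)$. Thus $n_0\to\infty$ and $\delta+\delta_{\rm sep}+e^{-n_0/4}\to0$. Since $1/\alpha\le d$ and $B_y=O(k)$, we also have $n_0=O(d^2k^2\log(dT))$. Inserting this and $\Delta_{\max}=O(k)$ into (7) gives the rate. □

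## VI. Comparison with the Original Proof

Table I shows what becomes of each part of the argument in [1]. The remarks after it are not needed for the theorem.

**Table I.** The two proofs, step by step.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Reduce to pairs | Proposition 1; Lemmas 1, 2, 3, 5, 6 | The same idea, in (2) and (3) |
| Control the noise | Lemma 4: two-sided Azuma at the exploration times, union over sample sizes | Lemma 1: Hoeffding's lemma and Markov at one round |
| Prove lock-in | Theorem 1: four steps, with Young's inequality to absorb the confidence radius | Not needed |
| Wait for $n_0$ samples | Lemma 8: integral comparison and Chernoff, then conversion to a mean | Lemma 2: one self-bounding inequality |

*Remark 2* (Lock-in is still available). Ville's inequality (see [7]) states that a nonnegative supermartingale started at $1$ ever reaches a level $x>0$ with probability at most $1/x$. Use it in place of Markov's inequality in Lemma 1 and apply (3). Then, with probability at least $1-\delta-\delta_{\rm sep}$, we have $S_t=S^\star$ at every $t\le T$ for which

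$$
N_t\ge\max\Big\{n_{\min},\ \frac{2C}{\bar\gamma}+\frac{2B_y^2}{\alpha^2\bar\gamma^2}\log\frac{k(d-k)}{\delta}\Big\}.
$$

This threshold is at most $n_0$ and does not involve $T$.

*Remark 3* (Two repairs avoided). The integral comparison in the proof of [1, Lemma 8] is reversed, and the intermediate claim $\mathbb EN_{m_0}\ge2n_0$ can fail. For $c=1/2$ we have $m_0=4n_0^2+2n_0$, so $\mathbb EN_{m_0}\le\sqrt{m_0}-\tfrac12<2n_0$.

In addition, [1, Eq. (1)] conditions on later loss vectors, which may reveal earlier actions when the environment is adaptive. Our proof uses neither step, and it confirms that the regret theorem of [1] holds with its stated constants.

## VII. Conclusion

The regret bound for RR-decay is the sum over rounds of the single inequality (5). A round can incur regret only if it explores, begins with too few samples, falls outside the separation event, or follows a misordered boundary pair. The schedule and Assumption 4 bound the first and third causes directly. The other two take one short lemma each.

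## References

[1] A. Aghamohseni, R. Moslemi, and S. Ahmadi, "Lock-in regret: RR-decay for nonstationary top-k linear bandits," manuscript.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[3] N. Cesa-Bianchi and G. Lugosi, "Combinatorial bandits," *Journal of Computer and System Sciences*, vol. 78, no. 5, pp. 1404–1422, 2012.

[4] Z. Xiong, R. Camilleri, M. Fazel, L. Jain, and K. Jamieson, "A/B testing and best-arm identification for linear bandits with robustness to non-stationarity," arXiv:2307.15154, 2023.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[6] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415, 2008.

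[7] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probability Surveys*, vol. 17, pp. 257–317, 2020.

[8] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *Journal of the American Statistical Association*, vol. 47, pp. 663–685, 1952.

## Appendix A: Notation Summary

- $I_t$, $\varepsilon_t$, $N_t$: the exploration coin, its mean, and the sample count after round $t$.
- $G$, $\alpha$: the second-moment matrix of a uniform action, and its diagonal entry minus its off-diagonal entry.
- $b_t$, $\hat\theta_t$, $S_t$: the score vector, estimate and greedy set after round $t$.
- $D_t$, $Z_t$: the accumulated loss gap and the score gap of a boundary pair.
- $\mathcal E$, $p_n$: the separation event and the bound of Lemma 1.

In [1], the quantities $b$, $\hat\theta$, $D$ and $Z$ carry the index $n=N_t$ in place of $t$.
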